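# Memory Ceiling of the Minimum Complexity Echo State Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simple cycle reservoir (SCR) of Rodan and Tiňo has one reservoir weight, one input weight magnitude and a linear readout. With $N$ linear units its short term memory capacity can exceed $N-1$. In applications, however, its units are mostly non-linear. We ask: How much can a $\tanh$ SCR remember if its size, sign pattern and readout weights are all unrestricted? For i.i.d. inputs with a density and any finite set of bias values we show: The memory capacity is bounded by a constant *independent of the reservoir size*, even without noise. Every non-constant polynomial task, as well as the 20th order NARMA task, has a positive error floor. Without biases, and for symmetric bounded inputs, we determine the largest capacity exactly. For reservoir weight $r$ and small input weight $v$ it is asymptotic to $(1-r^2)^2/(v^4\,Var(s^2))$. With $q$ suitably chosen bias values the capacity can be made exponentially large in $q$.**

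***Index Terms*—Reservoir computing, Simple cycle reservoir, Memory capacity, Universal approximation, Propagation of smallness**

## I. Introduction

An echo state network (ESN) consists of a fixed recurrent *reservoir* and a trained linear *readout*. Rodan and Tiňo [1] found that on many benchmarks a random reservoir can be replaced by a ring of $\tanh$ units with one common weight $r$, whose input weights and biases differ only in sign. Their theory concerns the linear version of this *simple cycle reservoir* (SCR). Under a regularity condition on the input weights, its memory capacity is $N-1+r^{2N}$. This almost attains the bound $N$, which holds for every network of $N$ units driven by i.i.d. inputs [2]–[4].

Later theory has also concentrated on linear units. SCRs are known to be universal when the reservoir is linear and the readout is non-linear [5], [6]. In the model that was mainly tested in [1] these roles are reversed. For that model we know of no bound on the memory capacity better than $N$. Networks of $\tanh$ units with unrestricted weights and linear readouts are universal [7], so one might expect a long ring with a rich sign pattern to be universal too.

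We show that this is false for every choice of $0<r<1$ and of the input weight $v>0$. Specifically: **1)** if the biases take finitely many values, the memory capacity stays below a *ceiling* that does not depend on the reservoir size; **2)** all targets that such reservoirs can approximate obey a rigid analyticity condition, which standard tasks violate; **3)** without biases the ceiling can be computed; and **4)** the ceiling can be raised exponentially fast by adding bias values.

Section II defines the model and Section III states the results. Section IV relates them to earlier work and Section V concludes. The proofs are in the appendices.

## II. Non-linear Simple Cycle Reservoir

Fix a reservoir weight $0<r<1$, an input weight $v>0$ and a finite set $B\subset\mathbb R$ of bias values. An SCR of size $N$ is given by signs $\sigma_n\in\{\pm1\}$ and biases $\beta_n\in B$, with $n$ taken modulo $N$. Its units evolve as

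$$x_n(t)=\tanh\big(v\sigma_n s(t)+\beta_n+r\,x_{n-1}(t-1)\big).\tag{1}$$

Since $r<1$, each input stream determines a unique solution. The state equation of [1] has $B=\{0\}$, and the experiments there also use biases with random signs, $B=\{\pm v\}$. The output is

$$y(t)=U_0+\sum_{n=1}^N U_nx_n(t),\tag{2}$$

with no bound on the real weights $U_n$.

The inputs $s(t)$ are i.i.d., with a law $P$ of finite positive variance. We call $P$ *non-singular* if it has a non-zero absolutely continuous component. Every law with a density is non-singular. Following [2], put

$$MC_k=\max_U\frac{Cov^2(s(t-k),y(t))}{Var(s(t))\,Var(y(t))},\qquad MC=\sum_{k=1}^\infty MC_k.\tag{3}$$

The *memory ceiling* $MC^*=MC^*(r,v,B,P)$ is the supremum of $MC$ over all sizes, sign patterns and assignments of biases from $B$.

From now on $t$ is fixed, and we write $s_l=s(t-l)$ and $y=y(t)$. A *target* $d$ is a non-constant square integrable function of $s_0,s_1,\dots$. The normalized mean square error (NMSE) of $y$ is $E(y-d)^2/Var(d)$.

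## III. Short Term Memory Capacity of Non-linear SCR Architecture

### A. Existence of the Ceiling

*Theorem 1:* Let $P$ be non-singular. There is $\rho=\rho(r,v,B,P)<1$ such that every output of every SCR satisfies

$$Var\big(E[\,y\mid s_k,s_{k+1},\dots]\big)\le\rho^k\,Var(y),\qquad k\ge1.$$

Consequently, any target that depends only on inputs at least $k$ steps old has $NMSE\ge1-\rho^k$. In particular,

$$MC_k\le\rho^k,\qquad MC^*\le\frac{\rho}{1-\rho}<\infty .$$

The proof is given in Appendices A and B.

Contraction alone does not explain this. The linear SCR also attenuates $s_k$ by $r^k$, but its readout undoes the attenuation. In (1), the trace of $s_k$ is in addition multiplied by $k$ slopes of $\tanh$, which fluctuate with the more recent inputs. A readout may try to cancel these fluctuations by combining arbitrarily many units with arbitrarily large weights. Theorem 1 says that a fixed loss per time step remains.

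### B. Error Floors

Call a target *attainable* if its NMSE can be made arbitrarily small by choosing the size, the signs, the biases from $B$ and the readout.

*Theorem 2:* Let $P$ be non-singular. There are a complex neighborhood $D$ of $[-1,1]$ and a constant $C$, depending only on $r,v,B,P$, with the following property. Regard an attainable target $d$ as a function of $\zeta_l=\tanh(vs_l)$, $0\le l<m$, with values in the $L^2$ space of the older inputs. Then $d$ agrees almost surely with a holomorphic function on $D^m$, and

$$\sup_{D^m}\|d-Ed\|\le C^m\sqrt{Var(d)} .$$

The 20th order NARMA system of [1] has inputs uniform on $[0,0.5]$ and

$$d(t+1)=\tanh\Big(0.3\,d(t)+0.05\,d(t)\sum_{l=0}^{19}d(t-l)+1.5\,s(t-19)s(t)+0.01\Big).\tag{4}$$

*Corollary 1:* For non-singular $P$, no target that is a polynomial in finitely many inputs is attainable. Neither is $d(t)$ or $d(t+1)$, for any solution of (4) in which each value is a function of the preceding inputs.

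In particular, the SCR cannot copy its current input with vanishing error. Shifting and scaling the input, as is done in [1], only changes $v$ and $B$. Both statements are proved in Appendix B.

### C. The Ceiling without Biases

Let $F(u_0,u_1,\dots)=\tanh(u_0+r\tanh(u_1+r\tanh(\cdots)))$. With independent unbiased signs $\epsilon_l$, define

$$f_k=E_\epsilon\big[\epsilon_k\,F(v\epsilon_0s_0,v\epsilon_1s_1,\dots)\big],\qquad M_k=\frac{(E[s_kf_k])^2}{E[s_k^2]\,E[f_k^2]} .$$

*Theorem 3:* Let $B=\{0\}$ and let $P$ be symmetric with bounded support. Every SCR has $MC_k\le M_k$. If the sign pattern contains all words of length $m$, then $MC_k\to M_k$ as $m\to\infty$. Hence $MC^*=\sum_{k\ge1}M_k$. If $|s|$ is constant, then $MC^*=\infty$. Otherwise, for fixed $r$ and $v\to0$,

$$MC^*=\big(1+O(v^2)\big)\,\frac{(1-r^2)^2}{v^4\,Var(s^2)} .\tag{5}$$

The proof is given in Appendix C. The case of binary inputs shows that Theorem 1 needs an assumption on $P$.

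### D. Raising the Ceiling

*Theorem 4:* Let $P$ have bounded support. Let $B_q$ consist of the numbers $\operatorname{artanh}t_1,\dots,\operatorname{artanh}t_q$, where $t_1,\dots,t_q$ are the Gauss–Legendre nodes on $[-1,1]$. There is $c=c(r,v,P)>0$ such that $MC^*(r,v,B_q,P)\ge e^{cq}$ for all large $q$.

The proof is given in Appendix D. Thus the finiteness of $B$ is also needed in Theorem 1. The ring topology and the binary input weights do not by themselves impose a ceiling.

## IV. Discussion

It has long been observed that non-linearity costs memory [3], [8]. Ganguli, Huh and Sompolinsky [9] obtained a limit of order $\sqrt N$ on Fisher memory under state noise and a finite dynamic range. Takasu and Aoyagi [10] used the cavity method to derive sublinear growth of $MC$ with the number of readout units in noisy random networks. Ballarin, Grigoryeva and Ortega [11] proved that rescaling a binary input drives $MC$ to either of its extreme values. Their activation is exactly linear near zero and exactly constant far from it, and the required scale depends on the network. Theorem 1 gives a bound independent of $N$. It holds for $\tanh$ itself, at every fixed scale, and with no noise or regularization.

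The universality theorems of [5], [6] use linear units and non-linear readouts, so they do not conflict with Corollary 1. Together the results show that the placement of the non-linearity matters. Rodan and Tiňo report that on the 20th order NARMA task with 800 units the ESN reaches an NMSE of 0.0468, against 0.0926 for the SCR [1, footnote 10]. This is consistent with an error floor, although we do not claim that the floor is reached at that size.

The proofs borrow several ideas. The odd symmetry of unbiased reservoirs is well known [12], and Theorem 3 refines it to one parity for each time lag. Theorem 2 resembles the Clarkson–Erdős theorem, by which a non-dense Müntz system approximates only analytic functions [13]. Lemma 1 below is a propagation of smallness estimate from measurable sets [14], arranged so that its exponent does not depend on the dimension. The iteration of interpolation inequalities in Appendix B is modeled on the Lebeau–Robbiano method in control theory [15]. The step specific to the SCR is an expansion at saturation, $s=\pm\infty$, where the contributions of different weight patterns factorize and can be separated.

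The constant $\rho$ is not explicit, and (5) shows that the ceiling can be high. Our statements concern fixed $r$ and $v$, and do not exclude universality when these are tuned together with $N$. We have not proved an upper bound in $q$ that matches Theorem 4.

## V. Conclusion

We have considered three questions about the $\tanh$ SCR with a linear readout:

1) Does its memory grow without bound with its size, as that of the linear SCR does?
2) Can a sufficiently large SCR with given weights learn every task?
3) What sets the limit?

For non-singular i.i.d. inputs the answers are:

1) No. The memory capacity has a finite ceiling.
2) No. Polynomial tasks and the 20th order NARMA task have positive error floors.
3) The input scale and the number of bias values. The ceiling grows like $v^{-4}$ in the setting of Theorem 3, and at least exponentially in $q$ in that of Theorem 4.

## Appendix A: Notation and Auxiliary Results

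In Appendices A and B, $P$ is non-singular. Constants $C,c>0$ and exponents $\theta,\theta_1,\theta_2\in(0,1)$ depend only on $r,v,B,P$, and $C,c$ may change from line to line. By enlarging $B$ we may assume $B=-B$. Put $q=|B|$.

### A. Chains and Domains

A *chain* is a sequence $(b_l,\eta_l)_{l\ge0}$ in $B\times\{\pm1\}$. Its states are defined by

$$\xi_l=\tanh(vs_l+b_l+\eta_lr\xi_{l+1}).$$

Unit $n$ of an SCR gives a chain with $b_l=\sigma_{n-l}\beta_{n-l}$, $\eta_l=\sigma_{n-l}\sigma_{n-l-1}$ and $\xi_l=\sigma_{n-l}x_{n-l}(t-l)$. So all outputs of all SCRs lie in the vector space $\mathcal Y$ of finite sums

$$y=U_0+\sum_\iota U_\iota\,\xi_0^\iota$$

over chains $\iota$. We work with an arbitrary $y\in\mathcal Y$ and put

$$y_i=E[\,y\mid s_i,s_{i+1},\dots],\qquad A_i=\sqrt{Var(y_i)} .$$

The sequence $A_i$ is non-increasing.

Let $f(\zeta,h)=(\zeta+\tanh h)/(1+\zeta\tanh h)$. Then $f(\tanh u,h)=\tanh(u+h)$, $f(f(\zeta,h),h')=f(\zeta,h+h')$ and $f(\pm1,h)=\pm1$. Define

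$$\zeta_l=\tanh(vs_l),\qquad h_l=b_l+\eta_lr\xi_{l+1},\qquad p_l=f(\zeta_l,\eta_lr\xi_{l+1}),$$

so that $\xi_l=f(\zeta_l,h_l)=f(p_l,b_l)$. Note that $h_l$ depends only on inputs older than $s_l$.

Write $X_\delta$ for the open complex $\delta$-neighborhood of a set $X$. Let $I=[-1,1]$ and $J=[-L,L]$ with $L=r+\max B$, and fix $\lambda\in(r,1)$. On $I\times J$ we have $f\in I$ and $|\partial_hf|\le1$. Choosing first $\delta<1$ and then $\delta'<1$ small, we can therefore arrange that $f$ is holomorphic near $\overline D\times\overline\Lambda$ and

$$f(\overline D\times\overline\Lambda)\subset I_\delta,\qquad D=I_{\delta'},\quad \Lambda=J_{\lambda\delta}.\tag{6}$$

Put $D_0=I_{\delta'/2}$ and $\Lambda_0=J_{r\delta}$. If $\xi_{l+1}\in I_\delta$ and $\zeta_l\in D$, then $h_l\in\Lambda_0$, $\xi_l\in I_\delta$, and $p_l$ lies in

$$Z=f(\overline D\times r\overline{I_\delta}).$$

The set $Z$ is compact, connected and contains $I$, and $f(Z,b)\subset I_\delta$ for $b\in B$. Fix $\delta''>0$ such that each $f(\cdot,b)$ maps $\Omega^+=Z_{2\delta''}$ holomorphically into $I_\delta$, and put $\Omega=Z_{\delta''}$.

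### B. Propagation of Smallness

We use the *two-constants inequality*, which follows from Hadamard's theorem along a chain of balls. Let $O\subset\mathbb C^n$ be a domain, $O_1\subset O$ open and non-empty, and $O_2\subset O$ compact. Then there is $\vartheta\in(0,1)$ such that

$$\sup_{O_2}\|\Phi\|\le\big(\sup_{O_1}\|\Phi\|\big)^{\vartheta}\big(\sup_O\|\Phi\|\big)^{1-\vartheta}$$

for all bounded holomorphic $\Phi$ with values in a Hilbert space.

*Lemma 1:* Let $\Phi$ be holomorphic on $D^m$ with values in a Hilbert space. Suppose that $\|\Phi\|\le M$ and $E\|\Phi(\zeta_1,\dots,\zeta_m)\|^2\le\varepsilon^2$. Then $\|\Phi\|\le C^m\varepsilon^{\theta_1}M^{1-\theta_1}$ on $D_0^m$, where $C$ and $\theta_1$ do not depend on $m$.

*Proof:* We may assume $0<\varepsilon\le M$. On some set of positive Lebesgue measure, the law of $\zeta_l$ dominates a positive multiple of Lebesgue measure. Take a density point $\zeta^\circ$ of this set. Choose $\ell>0$ so small that the set fills at least half of $[\zeta^\circ-\ell,\zeta^\circ+\ell]$ and $D$ contains the disc of radius $6400\ell$ about $\zeta^\circ$. Rescale the interval to $[-1,1]$, and call the part of the set inside it $G$.

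Let $\pi_n$ be the orthonormal polynomials of the uniform distribution on $G$. Then $|\pi_n|\le2$ on a set $G'\subset G$ of measure at least $1/2$. Remez's inequality [16] gives

$$\sup_{[-1,1]}|\pi_n|\le(8/|G'|)^n\sup_{G'}|\pi_n|\le2\cdot16^n .$$

By Bernstein's ellipse bound, $|\pi_n|\le2\cdot16^n(1+\sqrt2)^n\le2\cdot40^n$ on the unit disc.

Let $\Phi_n$ be the Taylor polynomial of $\Phi$ of total degree $n$. Cauchy's estimates on complex lines through the origin give $\|\Phi-\Phi_n\|\le6400^{-n}M$ on the unit polydisc. So $\Phi_n$ has norm at most $C^m\varepsilon+6400^{-n}M$ in $L^2(G^m)$. Its expansion in products of the orthonormal polynomials has at most $2^{m+n}$ terms. Hence, on the unit polydisc,

$$\|\Phi\|\le C^m(80^n\varepsilon+80^{-n}M).$$

Optimizing $n$ gives the bound $C^m\sqrt{\varepsilon M}$.

Return to the original coordinates and take $\zeta\in D_0^m$. The function $\tau\mapsto\Phi(\zeta^\circ+\tau(\zeta-\zeta^\circ))$, with $\zeta^\circ$ repeated in each coordinate, is bounded by $M$ on $[0,1]_{\delta'/6}$. It is bounded by $C^m\sqrt{\varepsilon M}$ for $|\tau|<\ell/3$. The two-constants inequality in this one variable, evaluated at $\tau=1$, finishes the proof. ∎

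### C. Separation of Weight Patterns

Let $\phi(z)=(1-z)/(1+z)$. For real $x$ and $n\ge1$, let $\kappa(x,n)$ be the coefficient of $z^n$ in $\exp(-2rx\phi(z))$, and set $\kappa(x,-n)=\kappa(-x,n)$. Expanding gives

$$\kappa(x,n)=(-1)^ne^{-2rx}\sum_{k=1}^n\binom{n-1}{k-1}\frac{(-4rx)^k}{k!}.\tag{7}$$

For $x>0$ and $n\ge1$ we have the following facts.

- $|\kappa(x,n)|\le1$, because $\operatorname{Re}\phi>0$ in the unit disc.
- By (7), $|\kappa(-x,n)|\ge4rx$, and $|\kappa(-x,n)|$ grows faster than every power of $n$.
- Both series $\sum_n\kappa(\pm x,n)z^n$ have radius of convergence exactly 1, because of the singularity at $z=-1$.

For $n\ge1$ and $n'\ge2$, let $\mathsf M_{n,n'}$ be the matrix with rows $\nu\in\mathbb Z\setminus\{0\}$, columns $(\eta,b,\eta')\in\{\pm1\}\times B\times\{\pm1\}$, and entries

$$\kappa(\eta n,\nu)\,e^{-2b\nu}\,\kappa(\eta'\nu,n').$$

*Lemma 2:* There is a finite set $\mathcal V$ of rows such that, whenever $\min(n,n')\le q+1$, the restriction of $\mathsf M_{n,n'}$ to $\mathcal V$ has a left inverse with entries bounded by $C$.

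*Proof:* By an exponential polynomial we mean a real linear combination of functions $\nu^ke^{a\nu}$ with $a$ real. A non-zero one is asymptotic to a single such term at $+\infty$, and likewise at $-\infty$. We need two observations.

(i) *For $n'\ge2$, the $2q$ exponential polynomials $e^{-2b\nu}\kappa(\eta'\nu,n')$ are linearly independent.* By (7) they equal $e^{-2(b+\eta'r)\nu}Q(\eta'\nu)$, where the polynomial $Q$ has non-zero linear and quadratic coefficients. At most two of them share an exponent. These two have opposite $\eta'$, and $Q(\nu)$, $Q(-\nu)$ are not proportional.

(ii) *If exponential polynomials $R_\pm$ satisfy $\kappa(n,\nu)R_+(\nu)+\kappa(-n,\nu)R_-(\nu)=0$ for all $\nu\ge1$, then $R_+=R_-=0$.* Neither sequence $\kappa(\pm n,\nu)$ is eventually zero, so if one of $R_\pm$ vanishes, both do. Otherwise $|\kappa(n,\nu)/\kappa(-n,\nu)|$ is asymptotic to a positive multiple of $\nu^ke^{a\nu}$ for some $k\in\mathbb Z$ and $a\in\mathbb R$. This ratio decays faster than every power of $\nu$, so $a<0$. Then the two radii of convergence differ, a contradiction.

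We now show that three kinds of matrices have independent columns. In each case let $\gamma(\eta,b,\eta')$ be a null vector, and for finite $n'$ put

$$R_\eta(\nu)=\sum_{b,\eta'}\gamma(\eta,b,\eta')e^{-2b\nu}\kappa(\eta'\nu,n').$$

1) *The matrix $\mathsf M_{n,n'}$ itself.* Here (ii) gives $R_\pm=0$, and (i) gives $\gamma=0$.

2) *The limit $n\to\infty$ with $n'$ fixed, after dividing row $\nu$ by $\kappa(-n,|\nu|)$.* The first factor of each entry tends to 1 if $\eta\nu<0$, and to 0 otherwise. So $R_-$ vanishes on the positive integers and $R_+$ on the negative ones. Again $R_\pm=0$ and $\gamma=0$.

3) *The limit $n'\to\infty$ with $n$ fixed, after dividing row $\nu$ by $\kappa(-|\nu|,n')$.* The last factor tends to 1 if $\eta'\nu<0$, and to 0 otherwise. For $\tau=\pm1$ and all $k\ge1$, row $\tau k$ gives
$$\sum_\eta\kappa(\eta\tau n,k)\sum_b\gamma(\eta,b,-\tau)e^{-2b\tau k}=0 .$$
By (ii), $\gamma=0$.

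Under the condition $\min(n,n')\le q+1$ there are finitely many limit matrices. Choose finitely many rows on which all of them have full column rank. On these rows, all but finitely many of the normalized matrices have uniformly bounded left inverses. The divisors have modulus at least $4r$, so the same holds before normalization. By 1), finitely many further rows take care of the remaining pairs $(n,n')$. ∎

### D. Window Norms

A *window* is a pair of even integers $(i,j)$ with $i\ge0$ and $j\ge i+4$. Its length is $m=j-i+1$. The *word* of a chain in this window is

$$w=(\eta_i,b_{i+1},\eta_{i+1},\dots,b_{j-1},\eta_{j-1}).$$

There are at most $C^m$ words. We write $\iota\in w$ if chain $\iota$ has word $w$.

For $p\in\Omega^+$, set $\xi_i=f(p,b_i)$ in chain $\iota$, compute $\xi_0$, and average over $s_0,\dots,s_{i-1}$. Subtract the value obtained for $p=1$, and call the result $\Psi_i^\iota(p)$. This function is holomorphic and bounded by 4 on $\Omega^+$, it vanishes at 1, and

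$$y_i=\text{const}+\sum_\iota U_\iota\Psi_i^\iota(p_i^\iota).\tag{8}$$

For a function $g$ defined on $J$, put

$$H_w(p,g)=\sum_{\iota\in w}U_\iota\,\Psi_i^\iota(p)\,g(h_j^\iota)\ \in L^2(s_{j+1},s_{j+2},\dots).$$

Let $K(i,j)$ be the supremum of $\|H_w(p,g)\|$ over all words $w$, all $p\in\Omega$, and all holomorphic $g$ on $\Lambda$ with $|g|\le1$. Clearly

$$K(i,j)\le4\sum_\iota|U_\iota|.\tag{9}$$

Finally, let $K'=K((i-2)_+,j+2)$, where $x_+=\max(x,0)$.

*Lemma 3:*

(a) As a function of $(\zeta_i,\dots,\zeta_j)$, $y_i$ extends holomorphically to $D^m$, and there $\|y_i-Ey\|\le C^mK(i,j)$.

(b) If $p\in\Omega^+$ and $g$ is holomorphic on $\Lambda_0$ with $|g|\le1$, then $\|H_w(p,g)\|\le CK'$. In particular $K(i,j)\le CK'$.

*Proof:* (a) For $\iota\in w$ we have $p_i^\iota=\Pi_w(\zeta_i,\dots,\zeta_j,h_j^\iota)$, where $\Pi_w:D^m\times\Lambda\to Z$ is holomorphic by (6). Fix a cycle $\Gamma$ in $\Omega\setminus Z$ for which Cauchy's formula in $\Omega$ holds at all points of $Z$. The sum in (8) equals

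$$\sum_w\frac1{2\pi\mathrm i}\oint_\Gamma H_w\Big(p,\frac1{p-\Pi_w(\zeta,\cdot)}\Big)\,dp .$$

Its norm is at most $C^mK(i,j)$. Subtracting its mean at most doubles this bound.

(b) Let $i\ge2$. Split the chains in $w$ according to their words $w'$ in the window $(i-2,j+2)$. There are at most $(2q)^4$ classes. Fix $w'$ and the inputs $s_{i-2},s_{i-1},s_{j+1},s_{j+2}$. Then $p_{i-2}=\alpha(p_i)$ and $h_j=\chi(h_{j+2})$, with holomorphic maps $\alpha:\Omega^+\to Z$ and $\chi:\Lambda\to\Lambda_0$ common to the class. Therefore

$$H_w(p,g)=\sum_{w'}E_{s_{i-2},s_{i-1}}\big[H_{w'}(\alpha(p),g\circ\chi)-H_{w'}(\alpha(1),g\circ\chi)\big].$$

For fixed $s_{j+1},s_{j+2}$, each summand has norm at most $2K'$. Integrating over these two inputs proves the claim.

For $i=0$, extending the window only to the right gives the bound for $p\in\Omega$. All $\Psi_0^\iota$ lie in the finite-dimensional space spanned by $f(\cdot,b)-1$, $b\in B$. On this space the suprema over $\Omega$ and $\Omega^+$ are equivalent norms. Taking inner products with unit vectors transfers the bound to $\Omega^+$. ∎

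*Lemma 4:* For every window, $K(i,j)\le C^mA_i^{\theta}\,(K')^{1-\theta}$.

*Proof:* Let $\varepsilon=\sup_{D_0^m}\|y_i-Ey\|$. By Lemmas 1 and 3,

$$\varepsilon\le C^mA_i^{\theta_1}(K')^{1-\theta_1}.\tag{10}$$

*Step 1: Expansion at saturation.* Let $\nu=(\nu_i,\dots,\nu_j)$ consist of non-zero integers, with $\nu_i=n\ge1$ and $\nu_j=n'\ge2$. Substitute $\zeta_l=\operatorname{sgn}(\nu_l)\phi(z_l)$, and let $Y(\nu)$ be the coefficient of $\prod_lz_l^{|\nu_l|}$ in $y_i$. Since $\pm1\in D_0$, Cauchy's estimates give

$$\|Y(\nu)\|\le C^{\sum_l|\nu_l|}\,\varepsilon .$$

For $\tau=\pm1$ we have $f(\tau\phi(z),h)=\tau\phi(ze^{-2\tau h})$. Hence, for real $x$, the coefficient of $z_l^{|\nu_l|}$ in $\exp(-2rx\xi_l)$ is

$$\kappa(x,\nu_l)\,e^{-2\nu_lh_l}=\kappa(x,\nu_l)\,e^{-2b_l\nu_l}\exp(-2r\eta_l\nu_l\,\xi_{l+1}).$$

Write $\Psi_i^\iota(\phi(z))=\sum_{n\ge1}\psi^\iota_nz^n$. The coefficient of $z_i^n$ in $\Psi_i^\iota(p_i)$ is $\psi_n^\iota\exp(-2r\eta_in\,\xi_{i+1})$. Extracting the coefficients of $z_i,z_{i+1},\dots,z_j$ in turn, we obtain

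$$Y(\nu)=\sum_w\ \prod_{l=i}^{j-1}\kappa(\eta_l\nu_l,\nu_{l+1})\prod_{l=i+1}^{j-1}e^{-2b_l\nu_l}\ T_w(n,n'),\tag{11}$$

where

$$T_w(n,n')=\sum_{\iota\in w}U_\iota\,\psi_n^\iota\,e^{-2n'h_j^\iota}.$$

*Step 2: Isolating one word.* Restrict $\nu_l$ to $\{2,\dots,q+1\}$ for even $l$ with $i<l<j$, and to $\mathcal V$ for odd $l$. In (11), the factors containing $\nu_l$ for an odd $l$ form the entry of $\mathsf M_{\nu_{l-1},\nu_{l+1}}$ in row $\nu_l$ and column $(\eta_{l-1},b_l,\eta_l)$. Since $j-i\ge4$, at least one of $\nu_{l\pm1}$ is at most $q+1$, so Lemma 2 applies.

For each choice of the $\nu_l$ with even $l$, apply the tensor product of these left inverses. This isolates every letter of $w$ except the $b_l$ with even $l$. Those are then isolated by inverting, at each such $l$, the Vandermonde matrix $(e^{-2b\nu})$ with $b\in B$ and $2\le\nu\le q+1$. Each position costs a bounded factor, so

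$$\|T_w(n,n')\|\le C^{m+n+n'}\varepsilon\qquad(n\ge1,\ n'\ge2).\tag{12}$$

*Step 3: Continuation.* Put

$$g_\omega(h)=\frac{(\omega e^{-2h})^2}{1-\omega e^{-2h}},\qquad\Theta(p,\omega)=H_w(p,g_\omega).$$

Near the origin, $\Theta(\phi(z),\omega)=\sum_{n\ge1,n'\ge2}T_w(n,n')z^n\omega^{n'}$. By (12), $\|\Theta\|\le C^m\varepsilon$ on a fixed neighborhood of $(1,0)$.

Let $\Gamma'$ be the boundary of $J_{\lambda'\delta}$, where $r<\lambda'<\lambda$. The map $h\mapsto e^{2h}$ is injective on $\Lambda$, so the complement of $\exp(2\overline{\Lambda_0})$ is connected. Choose a domain $O$, relatively compact in this complement, that contains $0$ and $\exp(2\Gamma')$. The functions $g_\omega$ with $\omega\in O$ are uniformly bounded on $\Lambda_0$. By Lemma 3(b), $\|\Theta\|\le CK'$ on $\Omega^+\times O$. The two-constants inequality now gives

$$\|\Theta\|\le C^m\varepsilon^{\theta_2}(K')^{1-\theta_2}\quad\text{on }\overline\Omega\times\exp(2\Gamma').$$

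For $h\in J$, the only pole of $u\mapsto g_{e^{2u}}(h)$ in $\Lambda$ is at $u=h$. It is simple, with residue $-1/2$. So for $g$ holomorphic on $\Lambda$,

$$H_w(p,g)=-\frac1{\pi\mathrm i}\oint_{\Gamma'}g(u)\,\Theta(p,e^{2u})\,du .$$

Thus $K(i,j)\le C^m\varepsilon^{\theta_2}(K')^{1-\theta_2}$. Together with (10), this proves the lemma with $\theta=\theta_1\theta_2$. ∎

## Appendix B: Proofs of Theorems 1 and 2 and Corollary 1

Apply Lemma 4 successively to the windows $((i-2l)_+,j+2l)$, $l=0,1,\dots$, whose lengths are at most $m+4l$. After $n$ steps the remaining window norm has exponent $(1-\theta)^n$. By (9), this factor has upper limit at most 1 as $n\to\infty$, however large the readout weights are. Since $\sum_l(m+4l)(1-\theta)^l\le Cm$, we obtain

$$K(i,j)\le C^m\prod_{l\ge0}A_{(i-2l)_+}^{\ \theta(1-\theta)^l}.\tag{13}$$

The exponents in the product sum to 1. In particular, $K(0,j)\le C^{j+1}A_0$.

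*Proof of Theorem 1:* Let $i$ be even, and consider

$$\Phi(\zeta)=y_i|_{\zeta_i=\zeta}-y_{i+1}\in L^2(s_{i+1},s_{i+2},\dots).$$

By Lemma 3(a), $\|\Phi\|\le CK(i,i+4)$ on $D$. Also $E\|\Phi(\zeta_i)\|^2=A_i^2-A_{i+1}^2$. At $\zeta_i=1$ every $p_i^\iota$ equals 1, so $y_i$ is constant there by (8). Hence $\|\Phi(1)\|\ge A_{i+1}$. Lemma 1 with $m=1$ gives

$$A_{i+1}\le C\,(A_i^2-A_{i+1}^2)^{\theta_1/2}\,K(i,i+4)^{1-\theta_1}.\tag{14}$$

For $i=0$ we have $K(0,4)\le CA_0$, and (14) forces $A_1\le\rho_0A_0$ with a constant $\rho_0<1$.

Now take $n$ with $A_{2n}>0$. For $0\le l<n$ put

$$\Delta_l=\log\frac{A_{2l}}{A_{2l+2}}\ge0,\qquad S_l=\sum_{k<l}(1-\theta)^{l-k}\Delta_k .$$

Then (13) reads $K(2l,2l+4)\le CA_{2l}e^{S_l}$. Insert this in (14) and use $A_{2l+2}\le A_{2l+1}$ on both sides. After division by $A_{2l}$,

$$e^{-\Delta_l}\le C(1-e^{-2\Delta_l})^{\theta_1/2}e^{S_l},\qquad\text{so}\qquad 1\le C\,\Delta_l^{\theta_1/2}\,e^{\Delta_l+S_l}.$$

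It follows that $\Delta_l+S_l\ge c$. Summing over $l<n$,

$$cn\le\sum_{l<n}(\Delta_l+S_l)\le\frac1\theta\sum_{k<n}\Delta_k=\frac1\theta\log\frac{A_0}{A_{2n}} .$$

So $A_{2n}\le e^{-c\theta n}A_0$, which also holds when $A_{2n}=0$. Together with monotonicity and $A_1\le\rho_0A_0$, this gives $A_k^2\le\rho^kA_0^2$ for a constant $\rho<1$ and all $k\ge1$.

If $d$ depends only on $s_k,s_{k+1},\dots$, then $Cov^2(y,d)=Cov^2(y_k,d)\le\rho^k\,Var(y)\,Var(d)$. The remaining claims follow. ∎

*Proof of Theorem 2:* Let $j$ be the least even integer with $j\ge\max(4,m-1)$. Apply Lemma 3(a) and (13) to the window $(0,j)$, and integrate over $s_m,\dots,s_j$. This gives the stated inequality for every $y\in\mathcal Y$.

Since $\mathcal Y$ is a vector space, the inequality also applies to differences. A sequence of outputs that converges in $L^2$ therefore converges uniformly on $D^m$. Its limit is holomorphic and satisfies the same inequality. ∎

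*Proof of Corollary 1:* By Theorem 2, an attainable polynomial in $s_0,\dots,s_{m-1}$ agrees with a bounded real-analytic function on a subset of $\mathbb R^m$ of positive Lebesgue measure. The two then agree everywhere. So the polynomial is bounded, and hence constant.

For (4), the target $d(t)$ is covered by Theorem 1 with $k=1$. The target $d(t+1)$ equals $\tanh(X+1.5\,s_{19}s_0)$, where $X$ is a bounded function of the older inputs. Suppose it is attainable. The $L^2$-valued map $u\mapsto\tanh(X+1.5\,s_{19}u)$ is real-analytic. By Theorem 2 with $m=1$, it equals $\Phi(\tanh vu)$ for all real $u$, with $\Phi$ holomorphic on $D$. Letting $u\to\infty$ gives $\Phi(1)=1$, and then

$$\|\tanh(X+1.5\,s_{19}u)-1\|=O(e^{-2vu}).$$

For $u\ge2$ the event $s_{19}\le1/u$ has probability $2/u$, so this norm is at least $cu^{-1/2}$. This is a contradiction. ∎

## Appendix C: Proof of Theorem 3

*The exact ceiling.* Write $s_l=\epsilon_la_l$, where $a_l=|s_l|$ and the unbiased signs $\epsilon_l$ are independent of each other and of $a$. For a sign sequence $\sigma$, let $F_\sigma=F(v\sigma_0s_0,v\sigma_1s_1,\dots)$. The state of every unit is of this form. The Walsh expansion in $\epsilon$ reads

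$$F_\sigma=\sum_S\sigma^S\epsilon^S\hat F_S(a),\qquad\hat F_S(a)=E_\epsilon\big[\epsilon^SF(v\epsilon_0a_0,v\epsilon_1a_1,\dots)\big].$$

Here $S$ ranges over finite sets of lags and $\epsilon^S=\prod_{l\in S}\epsilon_l$. Since $F$ is odd, $\hat F_\emptyset=0$.

The functions $\epsilon^S\hat F_S(a)$ are pairwise orthogonal and do not depend on $\sigma$. All of them are orthogonal to $s_k$, except $\epsilon_k\hat F_{\{k\}}(a)=f_k$. Hence $MC_k\le M_k$.

Conversely, $f_k$ is the average of $\sigma_kF_\sigma$ over $\sigma$. Also $|F_\sigma-F_{\sigma'}|\le2r^m$ if $\sigma$ and $\sigma'$ agree in the first $m$ places. So if the ring contains all words of length $m>k$, some output is uniformly within $2r^m$ of $f_k$. Since $f_k\ne0$ by (15) below, $MC_k\to M_k$. Fatou's lemma gives $MC^*=\sum_{k\ge1}M_k$.

*A product formula.* Put $u_l=v\epsilon_la_l$, $X_j=F(u_j,u_{j+1},\dots)$ and $H=-\sum_{j\le k}\log(1-X_j^2)$. Then $\partial X_0/\partial u_k=r^ke^{-H}$. Writing the difference between $\epsilon_k=1$ and $\epsilon_k=-1$ as an integral gives

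$$f_k=vr^ks_kZ_k(a),\qquad Z_k(a)=E_\epsilon e^{-H}>0,\tag{15}$$

where in the last average $\epsilon_k$ is uniform on $[-1,1]$. If $|s|$ is constant, so is $Z_k$, and $M_k=1$ for all $k$.

*Small $v$.* All implied constants below depend only on $r$ and $P$. We have $X_j=\sum_{n\ge j}r^{n-j}u_n+O(v^3)$ and

$$\frac{\partial H}{\partial u_l}=\sum_{j\le\min(k,l)}2X_j\,r^{l-j}\prod_{n=j+1}^l(1-X_n^2).$$

This is $O(v\,r^{(l-k)_+})$ for every $l$. For $l<k$ it equals

$$2\sum_{j\le l}\sum_{n\ge j}r^{l+n-2j}u_n+O(v^3).$$

Let $\langle\cdot\rangle$ denote the average over $\epsilon$ with weight $e^{-H}/Z_k$. For $l<k$, flipping $\epsilon_l$ changes $H$ by $O(v^2)$. Conditioning on the other signs therefore gives $\langle\epsilon_l\epsilon_n\rangle=O(v^2)$ for $n\ne l$. Consequently

$$\frac{\partial\log Z_k}{\partial a_l}=-\Big\langle v\epsilon_l\frac{\partial H}{\partial u_l}\Big\rangle=\begin{cases}-2\alpha(1-r^{2l+2})a_l+O(v^4),&l<k,\\ O(v^2r^{l-k}),&l\ge k,\end{cases}$$

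where $\alpha=v^2/(1-r^2)$. Integrating,

$$\log Z_k=\text{const}+G+R+O(v^2),\qquad G=-\alpha\sum_{l<k}(a_l^2-Ea_l^2).$$

Here $R$ is a centered function of $a_0,\dots,a_{k-1}$ whose partial derivatives are $O(v^4)$. Since $G+R$ is independent of $a_k$, (15) gives

$$M_k=e^{O(v^2)}\,\frac{(Ee^{G+R})^2}{Ee^{2(G+R)}} .$$

By independence, for $|\tau|\le4$,

$$\log Ee^{\tau G}=\tfrac12k\tau^2\alpha^2\,Var(s^2)+O(kv^6).\tag{16}$$

The bounded differences inequality [17] gives $\log Ee^{\tau R}\le C\tau^2kv^8$ for all real $\tau$. Apply Hölder's inequality, with exponents $\gamma=1+v^2$ and $1+v^{-2}$, to the two products

$$e^{\tau(G+R)}=e^{\tau G}\,e^{\tau R},\qquad e^{\tau G/\gamma}=e^{\tau(G+R)/\gamma}\,e^{-\tau R/\gamma}.$$

The resulting upper and lower bounds show that (16) also holds with $G+R$ in place of $G$, for $\tau=1,2$. Hence, uniformly in $k$,

$$M_k=\exp\big(-k\alpha^2\,Var(s^2)+O(v^2+kv^6)\big).$$

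Summing over $k\ge1$ gives (5). ∎

## Appendix D: Proof of Theorem 4

Take a compact symmetric interval $J$ that contains $vs+rx$ for all $s$ in the support of $P$ and all $x\in I$. Choose $\delta$, $D$ and $\Lambda$ as in (6) for this $J$. Constants now depend only on $r,v,P$, and $\|\cdot\|$ is the supremum norm on $I_\delta$.

Let $w_1,\dots,w_q$ be the Gauss–Legendre weights. There is $\mu<1$ such that the quadrature error is $O(\mu^q)$ for all functions holomorphic and bounded by 1 on $D$ [18, Ch. 19]. For $\psi$ holomorphic on $I_\delta$, define

$$Q_\psi(h)=\sum_{n=1}^q\frac{w_n}{1-t_n^2}\,\psi(f(t_n,h)),\qquad(T_s\psi)(x)=\frac{Q_\psi(vs+rx)}{2r}.$$

Since $\partial_hf(\zeta,h)=(1-\zeta^2)\partial_\zeta f(\zeta,h)$, the derivative $Q_\psi'(h)$ is the quadrature sum of $\zeta\mapsto\partial_\zeta[\psi(f(\zeta,h))]$. As $f(\pm1,h)=\pm1$, we get

$$Q_\psi'(h)=\psi(1)-\psi(-1)+O(\mu^q\|\psi'\|),\qquad h\in\Lambda.\tag{17}$$

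Thus $\|(T_s\psi)'-1\|\le\|\psi'-1\|+C\mu^q$ whenever $\|\psi'-1\|\le1$.

Let $\psi_0(x)=x$ and $\psi_{l+1}=T_{s_l}\psi_l$. Then $\|\psi_k'-1\|\le Ck\mu^q$ as long as this bound is at most 1. By (17), for such $k\ge1$ and uniformly in $x\in I$,

$$\frac r{2v}\big(T_{s_k}\psi_k-T_{-s_k}\psi_k\big)(x)=s_k\big(1+O(k\mu^q)\big).\tag{18}$$

The left side is a finite linear combination, with constant coefficients, of the functions

$$\tanh\big(vs_0+\beta_0+r\tanh(\cdots+r\tanh(\pm vs_k+\beta_k+rx))\big),\qquad\beta_l\in B_q .$$

Take $x=F(vs_{k+1}+\beta,vs_{k+2}+\beta,\dots)$ for one fixed $\beta\in B_q$. Each of these functions is then uniformly approximated by the state of a unit whose signs and biases, read backwards along the ring, are the displayed ones followed by a long run of $(+,\beta)$. One ring can contain all these blocks for all $k\le c\mu^{-q}$.

If $c$ is small enough and the runs are long enough, (18) gives, for each such $k$, an output within $\frac12\sqrt{Var(s)}$ of $s_k$. Then $MC_k\ge3/4$. Hence $MC^*\ge\frac34\lfloor c\mu^{-q}\rfloor$, which proves the theorem. ∎
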